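\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\defend}{\hfill$\blacktriangleleft$}

\begin{document}

\title{The Privacy Budget of Every\\ Symmetric alpha-Stable Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stable noise is suited to distributed privacy because a sum of stable contributions is again stable. Zawacki and Abed proved that independent symmetric alpha-stable (SaS) noise on each coordinate, with $1\le\alpha<2$, is purely differentially private for some finite budget. We determine the order of the budget for every nondegenerate SaS vector, with arbitrary dependence between coordinates, in every dimension $m$ and for all $0<\alpha<2$. Each such vector has a computable scale matrix that takes the place of its infinite covariance. For queries of sensitivity $\Delta$ in the norm of this matrix, the optimal budget is $m\ln(1+\Delta/\sqrt m)$, up to factors that depend only on $\alpha$. The lower bound holds for all but an exponentially small fraction of shifts. The budget never exceeds $C_\alpha\sqrt m\,\Delta$, where $C_\alpha$ is explicit and is asymptotically optimal as $\alpha\to2$. For $\alpha>1$ we deduce the order of the least Euclidean error that SaS noise can achieve.

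\medskip
Tags: Differential Privacy, Multivariate Stable Distributions, Noise Calibration, Lewis Position
\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}
Statistics computed from personal records can reveal those records. Differential privacy (DP) limits this leakage by adding random noise, and it measures the protection by a budget $\varepsilon$ \cite{dmns06,roth14}. When no party is trusted to add the noise, the clients can each contribute a share \cite{dkmmn06}. Stable laws are convenient here, since they are preserved by sums and by linear maps.

For example, suppose that several hospitals pool a vector of statistics, and that each generates stable noise in its own coordinate system. The total noise is stable, but its coordinates are dependent and its density has no closed form. Before publishing, the hospitals need a value of $\varepsilon$, and they need to know how it grows with the number of statistics.

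The closest work to ours is that of Zawacki and Abed \cite{zawacki23}. They introduced the Symmetric alpha-Stable (SaS) mechanism, which has independent coordinates, and proved that it has a finite budget for bounded queries when $\alpha\in[1,2)$. Their compactness argument gives no value for the budget. In \cite{zawacki25} they go on to argue, with supporting numerical results, that it scales as the sensitivity divided by the noise scale. Cauchy noise was used earlier by Nissim, Raskhodnikova and Smith \cite{nrs07}. Stable noise has also been studied in control systems \cite{ito21} and, under approximate DP, in gradient descent \cite{simsekli24}. Other divisible noises for scalar queries are constructed in \cite{pagh22,harrison25}.

For rotation invariant stable noise, a finite budget follows from known density and gradient estimates, with constants that depend on the dimension in an unspecified way; see Bogdan and Jakubowski \cite{bogdan07}. General stable densities on $\R^m$ are much less regular. Their rate of decay varies with the direction and can range from $|x|^{-(1+\alpha)}$ to $|x|^{-(1+\alpha)m}$ \cite{watanabe07}. We therefore avoid tail expansions altogether.

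This paper makes three contributions. First, we prove that every nondegenerate SaS vector gives pure DP with optimal budget $\varepsilon^*(\Delta)$ satisfying
\begin{equation}
\label{eqn:main}
\frac{m}{24}\ln\Big(1+\frac{\Delta}{\sqrt m}\Big)\le\varepsilon^*(\Delta)\le D_\alpha\, m\ln\Big(1+\frac{\Delta}{\sqrt m}\Big).
\end{equation}
Here $\Delta$ is the sensitivity in a Euclidean norm determined by the noise, and the explicit constant $D_\alpha$ depends only on $\alpha\in(0,2)$. Second, we show that the best constant $C$ in the uniform bound $\varepsilon^*(\Delta)\le C\sqrt m\,\Delta$ is asymptotic to $\sqrt{\ln(1/(2-\alpha))}$ as $\alpha\to2$. This is the rate at which pure privacy is lost as the noise becomes Gaussian. Third, we find the order of the least expected error among all SaS mechanisms under Euclidean sensitivity.

Section \ref{sec:background} collects the background, and Section \ref{sec:sas} defines the mechanism and its scale matrix. The privacy results are proved in Section \ref{sec:priv} and the error bound in Section \ref{sec:error}. Section \ref{sec:conclusion} lists what remains open.

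\section{BACKGROUND}
\label{sec:background}
We write $|\cdot|$ for the Euclidean norm, $\Sph$ for the unit sphere of $\R^m$, and $\preceq$ for the semidefinite order. For a positive definite matrix $V$, we put $\|v\|_V=(v^TV^{-1}v)^{1/2}$.

\subsection{Differential Privacy}
A query $f$ maps datasets to $\R^m$. We write $\D_1\simeq\D_2$ if two datasets differ by one record. The sensitivity of $f$ in a norm $\|\cdot\|$ is the supremum of $\|f(\D_1)-f(\D_2)\|$ over $\D_1\simeq\D_2$. It is finite for every bounded query.

\begin{definition}
(Pure Differential Privacy) A randomized algorithm $\mathcal M$ is $\varepsilon$-DP if
\[
\Pr[\mathcal M(\D_1)\in\mathcal X]\le e^\varepsilon\Pr[\mathcal M(\D_2)\in\mathcal X]
\]
for all $\D_1\simeq\D_2$ and all measurable sets $\mathcal X$. \defend
\end{definition}

\begin{definition}
(Privacy Loss of a Shift) For a positive continuous density $p$ on $\R^m$ and a vector $v$, let
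\[
\Loss(v):=\sup_{x\in\R^m}\Big|\ln\frac{p(x+v)}{p(x)}\Big|.
\]
We call $\Loss(v)$ the privacy loss of the shift $v$. \defend
\end{definition}

Adding noise of density $p$ to $f$ is $\varepsilon$-DP exactly when $\Loss(f(\D_1)-f(\D_2))\le\varepsilon$ for all $\D_1\simeq\D_2$. Every shift $v$ arises from a query with the two values $0$ and $v$. Hence the least budget valid for all queries of sensitivity at most $\Delta$ is the supremum of $\Loss$ over the ball of radius $\Delta$. Telescoping gives
\begin{equation}
\label{eqn:group}
\Loss(nv)\le n\Loss(v),\qquad n=1,2,\dots
\end{equation}

\subsection{Poisson Processes}
We use two standard formulas.

\begin{lemma}
\label{lem:mecke}
(Laplace Functional and Mecke Equation) Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\nu$. For nonnegative measurable functions $u$ and $H$,
\begin{align}
\E\exp\Big(-\sum_{y\in\Pi}u(y)\Big)&=\exp\Big(-\int(1-e^{-u})\,d\nu\Big),\label{eqn:laplace}\\
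\E\sum_{y\in\Pi}H(y,\Pi)&=\int\E H(y,\Pi+\delta_y)\,\nu(dy),\label{eqn:mecke}
\end{align}
where $\Pi+\delta_y$ is the process with the point $y$ added.
\end{lemma}
\begin{proof}
See \cite[Thms. 3.9 and 4.1]{last17}.
\end{proof}

\section{The Multivariate Symmetric alpha-Stable Mechanism}
\label{sec:sas}
Throughout, $\alpha\in(0,2)$ and $\beta:=\alpha/2$. All our laws are symmetric, so the letter $\beta$ is not needed for skewness.

\subsection{The Family of Stable Vectors}
A random vector $Y$ in $\R^m$ is SaS if and only if
\begin{equation}
\label{eqn:char}
\E e^{i\xi^TY}=e^{-\psi(\xi)},\qquad \psi(\xi)=\int_\Sph|\theta^T\xi|^\alpha\,\mu(d\theta),
\end{equation}
for a finite symmetric measure $\mu$. This measure is unique and is called the spectral measure \cite[Thm. 2.4.3]{st94}. We call $Y$ \emph{nondegenerate} if the support of $\mu$ spans $\R^m$. In that case $\psi(\xi)\ge c|\xi|^\alpha$ for some $c>0$, and $Y$ has the smooth density
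\begin{equation}
\label{eqn:density}
p(x)=(2\pi)^{-m}\int_{\R^m}e^{-\psi(\xi)-i\xi^Tx}\,d\xi.
\end{equation}
A degenerate vector lies in a hyperplane and cannot hide a shift out of that hyperplane.

\begin{definition}
(The Multivariate SaS Mechanism) For a query $f$ and a nondegenerate SaS vector $Y$, the mechanism returns $\mathcal M_f(\D)=f(\D)+Y$. \defend
\end{definition}

The mechanism of \cite{zawacki23} with scale $\gamma$ is the case in which $\mu$ puts mass $\gamma^\alpha/2$ on each of $\pm e_1,\dots,\pm e_m$. When independent SaS vectors are added, their spectral measures add.

\subsection{The Scale Matrix}
A Gaussian mechanism is calibrated with its covariance matrix. For stable noise we use the following substitute.

\begin{definition}
(Scale Matrix) The scale matrix of a nondegenerate SaS vector is the positive definite solution $V$ of
\begin{equation}
\label{eqn:lewis}
V=F(V):=\int_\Sph(\theta^TV^{-1}\theta)^{\beta-1}\,\theta\theta^T\,\mu(d\theta).
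\end{equation}
We write $\varepsilon^*(\Delta)$ for the least budget valid for all queries of sensitivity at most $\Delta$ in the norm $\|\cdot\|_V$. \defend
\end{definition}

Equation (\ref{eqn:lewis}) describes the Lewis position of a subspace of $L_\alpha$ \cite{lewis78,sz01}, and the iteration below is that of Cohen and Peng \cite{cohen15}. We include the short proof of these known facts.

\begin{lemma}
\label{lem:lewis}
(Existence and Computation) The scale matrix exists and is unique. The iteration $V_{k+1}=F(V_k)$ converges to it from any positive definite $V_0$. For invertible $A$, the scale matrix of $AY$ is $AVA^T$.
\end{lemma}
\begin{proof}
For positive definite $W$, let
\[
J(W)=\beta^{-1}\int(\theta^TW\theta)^\beta d\mu-\ln\det W.
\]
The first term is at least $c\lambda_{\max}(W)^\beta$ for some $c>0$. On a sublevel set of $J$, the largest eigenvalue is therefore bounded above, and then the smallest is bounded away from zero. So $J$ has a minimizer $W$. The equation $\nabla J(W)=0$ is (\ref{eqn:lewis}) with $V=W^{-1}$.

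The map $F$ preserves $\preceq$ and is homogeneous of degree $1-\beta$. If $t^{-1}V\preceq V_0\preceq tV$, then $V_k$ satisfies the same inequalities with $t^{(1-\beta)^k}$ in place of $t$. This proves convergence and uniqueness.

The spectral measure of $AY$ is the image of $|A\theta|^\alpha\mu(d\theta)$ under $\theta\mapsto A\theta/|A\theta|$. The last claim follows because the integrand in (\ref{eqn:lewis}) is homogeneous of degree $\alpha$ in $\theta$.
\end{proof}

Independent coordinates of scale $\gamma$ give $V=\gamma^2I$. In general, replacing $(Y,v)$ by $(V^{-1/2}Y,V^{-1/2}v)$ changes neither $\Loss(v)$ nor $\|v\|_V$. We may therefore reduce to $V=I$, in which case
\begin{equation}
\label{eqn:iso}
\int_\Sph\theta\theta^T\,\mu(d\theta)=I,\qquad \mu(\Sph)=m.
\end{equation}

\section{Privacy Budget of the Multivariate SaS Mechanism}
\label{sec:priv}
We seek a bound on $\nabla\ln p$ that is uniform in the observation and in $\mu$. We write $Y$ as a Gaussian vector with a random covariance $\Sigma$, and we derive two exact identities for the law of $\Sigma$ given $Y=x$. These give the upper bound. A volume argument gives the lower bound. We first prove the lemmas and then combine them in Theorem \ref{thm:main}.

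The representation is the classical conditionally Gaussian form of the LePage series \cite[Ch. 3]{st94}. Let $\Pi$ be a Poisson process on $(0,\infty)\times\Sph$ with intensity $\nu$, and define $\Sigma$, by
\begin{equation}
\label{eqn:sigma}
\nu(ds,d\theta)=\frac{2^\beta\beta}{\Gamma(1-\beta)}\,s^{-1-\beta}\,ds\,\mu(d\theta),\qquad
\Sigma=\sum_{(s,\theta)\in\Pi}s\,\theta\theta^T.
\end{equation}
The sum converges almost surely because $\int\min(s,1)\,d\nu<\infty$. Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$.

\begin{lemma}
\label{lem:mix}
(Gaussian Mixture) Almost surely $\Sigma$ is positive definite, and $p(x)=\E\phi_\Sigma(x)>0$ for every $x$. Put
\[
\E_x[Z]:=\E[Z\phi_\Sigma(x)]/p(x).
\]
Then $\E_x[\Sigma^{-1}]$ is finite and
\begin{equation}
\label{eqn:score}
\nabla\ln p(x)=-\E_x[\Sigma^{-1}]\,x.
\end{equation}
\end{lemma}
\begin{proof}
For $u\ge0$ we have $\int_0^\infty(1-e^{-su})s^{-1-\beta}ds=\Gamma(1-\beta)u^\beta/\beta$. So (\ref{eqn:laplace}) gives $\E e^{-\xi^T\Sigma\xi/2}=e^{-\psi(\xi)}$. It follows that
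\[
R:=(2\pi)^{-m}\int(1+|\xi|^2)e^{-\xi^T\Sigma\xi/2}\,d\xi
\]
has finite mean. In particular $R<\infty$ almost surely, which forces $\Sigma$ to be nonsingular. Fubini's theorem in (\ref{eqn:density}) now gives $p=\E\phi_\Sigma$. Fourier inversion gives $|\nabla\phi_\Sigma|\le R$, and also
\[
\phi_\Sigma(x)\operatorname{tr}\Sigma^{-1}\le\phi_\Sigma(0)\operatorname{tr}\Sigma^{-1}\le R.
\]
The second bound shows that $\E_x[\Sigma^{-1}]$ is finite. The first justifies differentiating under the expectation, which yields (\ref{eqn:score}).
\end{proof}

Our constants come from the two functions
\begin{equation}
\label{eqn:G}
G_j(z):=\frac{\beta}{\Gamma(1-\beta)}\int_0^1w^{-\beta}(1-w)^{\beta-\frac12+j}e^{zw}\,dw,\qquad j=0,1.
\end{equation}
Both are increasing. We define
\begin{equation}
\label{eqn:constants}
\begin{gathered}
g_\alpha:=G_1(0)=\frac{\beta\,\Gamma(\beta+\frac32)}{\Gamma(\frac52)},\qquad
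h_\alpha:=\tfrac12\,g_\alpha^{-1/\beta},\qquad
\kappa_\alpha:=\sup_{z\ge0}\frac{2zG_1(z)}{G_0(z)},\\
C_\alpha:=\sqrt{h_\alpha\kappa_\alpha},\qquad
D_\alpha:=2\max\{\kappa_\alpha,C_\alpha\},\qquad
\Lambda_\alpha:=\ln\frac{2e}{2-\alpha}.
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:const}
(Size of the Constants) For all $\alpha\in(0,2)$ we have $\kappa_\alpha\le10\Lambda_\alpha$. For $\alpha\in[1,2)$ we have $C_\alpha\le6\sqrt{\Lambda_\alpha}$ and $D_\alpha\le20\Lambda_\alpha$. As $\alpha\to2$, $C_\alpha^2\le(1+o(1))\Lambda_\alpha$.
\end{lemma}
\begin{proof}
Expand $e^{zw}$ in (\ref{eqn:G}), and let $B$ denote the Beta function. For $k\ge2$, the coefficient of $z^k$ in $2zG_1$, divided by the coefficient of $z^k$ in $G_0$, is
\[
\frac{2k\,B(k-\beta,\beta+\frac32)}{B(k+1-\beta,\beta+\frac12)}=\frac{(1+\alpha)k}{k-\beta}\le6.
\]
The only other term of $2zG_1$ is $2zG_1(0)\le2zG_0(0)$. With $M:=G_0/G_0(0)$, we obtain
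\begin{equation}
\label{eqn:kappa}
\kappa_\alpha\le6+2\sup_{z\ge0}\frac{z}{M(z)}.
\end{equation}
In terms of rising factorials,
\[
M(z)=\sum_{k\ge0}\frac{(1-\beta)_k}{(3/2)_k}\frac{z^k}{k!}\ge1+(1-\beta)\sum_{k\ge1}b_k\frac{z^k}{k!},\qquad b_k:=\frac{(k-1)!}{(3/2)_k}.
\]
Here $b_1=2/3$, $b_2=4/15$ and $b_{k+1}/b_k=k/(k+\frac32)$. For each $\tau\in(0,1)$ there is thus a constant $c_\tau\in(0,1]$, independent of $\alpha$, with $b_k\ge c_\tau\tau^k$ for all $k$. We may take $c_{1/2}=1$. Hence $M(z)\ge c_\tau(1-\beta)e^{\tau z}$. Since also $M\ge1$,
\[
\tau z\le\ln\frac1{c_\tau(1-\beta)}+\ln M(z)\le(\Lambda_\alpha-\ln c_\tau)M(z).
\]
Taking $\tau=1/2$ in this bound and using (\ref{eqn:kappa}) gives $\kappa_\alpha\le6+4\Lambda_\alpha\le10\Lambda_\alpha$. Taking $\tau$ arbitrarily close to $1$ gives $\kappa_\alpha\le(2+o(1))\Lambda_\alpha$ as $\alpha\to2$.

On $[1,2)$, $g_\alpha$ increases from $2/(3\sqrt\pi)$ to the limit $1$. So $h_\alpha\le9\pi/8<3.6$ on this range, and $h_\alpha\to1/2$. The remaining claims follow.
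\end{proof}

The next lemma is the central step. Its first identity has a left side that does not depend on the observation, and this is the source of the uniformity in $x$.

\begin{lemma}
\label{lem:ident}
(Two Conditional Identities) Fix $x,v\in\R^m$. For $\theta\in\Sph$, put
\[
a=\theta^T\Sigma^{-1}\theta,\qquad z=\frac{(\theta^T\Sigma^{-1}x)^2}{2a}.
\]
Then
\begin{align}
m&=\E_x\int_\Sph(2a)^\beta G_0(z)\,\mu(d\theta),\label{eqn:id1}\\
\E_x[v^T\Sigma^{-1}v]&=\E_x\int_\Sph\frac{(\theta^T\Sigma^{-1}v)^2}{a}\,(2a)^\beta G_1(z)\,\mu(d\theta).\label{eqn:id2}
\end{align}
\end{lemma}
\begin{proof}
Substituting the series (\ref{eqn:sigma}) for the factor $\Sigma$ in $\operatorname{tr}(\Sigma^{-1}\Sigma)$ and in $v^T\Sigma^{-1}\Sigma\Sigma^{-1}v$ gives
\begin{equation}
\label{eqn:sums}
m=\sum_{(s,\theta)\in\Pi}s\,\theta^T\Sigma^{-1}\theta,\qquad
v^T\Sigma^{-1}v=\sum_{(s,\theta)\in\Pi}s\,(\theta^T\Sigma^{-1}v)^2.
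\end{equation}
Multiply both equations by $\phi_\Sigma(x)$ and take expectations. All terms are nonnegative, so (\ref{eqn:mecke}) applies. Adding the point $(s,\theta)$ replaces $\Sigma$ by $\Sigma_+=\Sigma+s\theta\theta^T$. Therefore
\begin{equation}
\label{eqn:added}
\begin{aligned}
m\,p(x)&=\E\int\phi_{\Sigma_+}(x)\,s\,\theta^T\Sigma_+^{-1}\theta\,d\nu,\\
p(x)\,\E_x[v^T\Sigma^{-1}v]&=\E\int\phi_{\Sigma_+}(x)\,s\,(\theta^T\Sigma_+^{-1}v)^2\,d\nu.
\end{aligned}
\end{equation}
For fixed $\Sigma$ and $\theta$, substitute $w=sa/(1+sa)\in(0,1)$. The rank-one update formulas read
\[
\Sigma_+^{-1}=\Sigma^{-1}-\frac wa\,\Sigma^{-1}\theta\theta^T\Sigma^{-1},\qquad \det\Sigma_+=\frac{\det\Sigma}{1-w}.
\]
They give $\phi_{\Sigma_+}(x)=(1-w)^{1/2}e^{zw}\phi_\Sigma(x)$, as well as
\[
s\,\theta^T\Sigma_+^{-1}\theta=w,\qquad
s\,(\theta^T\Sigma_+^{-1}v)^2=w(1-w)\frac{(\theta^T\Sigma^{-1}v)^2}{a}.
\]
Finally, $s^{-1-\beta}ds=a^\beta w^{-1-\beta}(1-w)^{\beta-1}dw$. Inserting these expressions in (\ref{eqn:added}) and dividing by $p(x)$ proves both identities.
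\end{proof}

We now bound the matrix $\E_x[\Sigma^{-1}]$ in (\ref{eqn:score}) in two ways: along $x$, and in an arbitrary direction.

\begin{lemma}
\label{lem:precision}
(Bounds on the Conditional Precision) Suppose $V=I$. For every $x\in\R^m$,
\begin{align}
x^T\E_x[\Sigma^{-1}]\,x&\le\kappa_\alpha m,\label{eqn:radial}\\
\E_x[\Sigma^{-1}]&\preceq h_\alpha I.\label{eqn:matrix}
\end{align}
\end{lemma}
\begin{proof}
With $v=x$, the integrand in (\ref{eqn:id2}) is $(2a)^\beta\,2zG_1(z)$. This is at most $\kappa_\alpha$ times the integrand in (\ref{eqn:id1}), which proves (\ref{eqn:radial}).

Let $t\in(0,\infty)$ be the largest eigenvalue of $\E_x[\Sigma^{-1}]$, and let $v$ be a corresponding unit eigenvector. Since $G_1(z)\ge g_\alpha$, identity (\ref{eqn:id2}) gives
\begin{equation}
\label{eqn:cs1}
\E_x\int(\theta^T\Sigma^{-1}v)^2(2a)^{\beta-1}\,d\mu\le\frac{t}{2g_\alpha}.
\end{equation}
For each fixed $\theta\in\Sph$ we have $\E_x[a]\le t$. By Jensen's inequality and (\ref{eqn:iso}),
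\begin{equation}
\label{eqn:cs2}
\E_x\int(\theta^Tv)^2(2a)^{1-\beta}\,d\mu\le(2t)^{1-\beta}.
\end{equation}
By (\ref{eqn:iso}) again, $t=\E_x\int(\theta^T\Sigma^{-1}v)(\theta^Tv)\,d\mu$. The Cauchy--Schwarz inequality, with (\ref{eqn:cs1}) and (\ref{eqn:cs2}), yields
\[
t^2\le\frac{t}{2g_\alpha}(2t)^{1-\beta}.
\]
Thus $(2t)^\beta\le1/g_\alpha$, that is, $t\le h_\alpha$.
\end{proof}

For the lower bound, we first show that the density is large at the origin.

\begin{lemma}
\label{lem:peak}
(Height of the Density) Every nondegenerate SaS density satisfies $p(0)\ge(2\pi e)^{-m/2}(\det V)^{-1/2}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:lewis} we may take $V=I$. Concavity gives $|u|^\alpha\le1-\beta+\beta u^2$. Hence $\psi(\xi)\le(1-\beta)m+\beta|\xi|^2$ by (\ref{eqn:iso}). From (\ref{eqn:density}) and $e^{2\beta-1}\ge2\beta$,
\[
p(0)\ge\Big(\frac{e^{2\beta-2}}{4\pi\beta}\Big)^{m/2}\ge(2\pi e)^{-m/2}.\qedhere
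\]
\end{proof}

Both sides of the main theorem involve the function
\[
\ell(y):=\begin{cases}y,&0\le y\le1,\\ 1+\ln y,&y\ge1.\end{cases}
\]
It is increasing and concave, and $\ell(y)\le y$. Comparing derivatives shows that
\begin{equation}
\label{eqn:ell}
\ln(1+y)\le\ell(y)\le2\ln(1+y).
\end{equation}
The following volume argument is in the spirit of Hardt and Talwar \cite{hardt10}.

\begin{lemma}
\label{lem:volume}
(Most Shifts Have Large Loss) Let $p$ be a positive continuous density with $p(0)\ge(2\pi e\sigma^2)^{-m/2}$ for some $\sigma>0$. Let $\Delta>0$ and $T=\Delta/(\sigma\sqrt m)$. Then the shifts with $\Loss(v)\le m\,\ell(T/24)$ fill at most a fraction $2^{-m}$ of the volume of the ball $|v|\le\Delta$.
\end{lemma}
\begin{proof}
Put $t=m\,\ell(T/24)$ and $S=\{v:\Loss(v)\le t\}$. For $v\in S$ and an integer $n\ge1$, inequality (\ref{eqn:group}) gives $p(nv)\ge e^{-nt}p(0)$. Integrating over $S$ gives $n^{-m}\ge e^{-nt}p(0)\operatorname{vol}(S)$. The ball contains a cube of side $2\Delta/\sqrt m$, and $\sqrt{2\pi e}/2<2.1$. The fraction in question is therefore at most
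\[
\Big(\frac{2.1\,e^{nt/m}}{nT}\Big)^m.
\]
If $T\le24$, choose $n$ with $12\le nT\le24$. Then $nt/m=nT/24\le1$, and the base is at most $2.1e/12<1/2$. If $T>24$, choose $n=1$. Then $e^{t/m}=eT/24$, and the base is $2.1e/24<1/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
(Privacy Budget of Every SaS Mechanism) Let $\alpha\in(0,2)$ and $m\ge1$. Let $Y$ be any nondegenerate SaS vector in $\R^m$, with scale matrix $V$, and let $\Delta>0$.
\begin{enumerate}
\item[(i)] Every shift with $\|v\|_V\le\Delta$ satisfies
\begin{equation}
\label{eqn:upper}
\Loss(v)\le\kappa_\alpha m\,\ell\Big(\frac{C_\alpha\Delta}{\kappa_\alpha\sqrt m}\Big)\le C_\alpha\sqrt m\,\Delta.
\end{equation}
\item[(ii)] Every shift in the ellipsoid $\|v\|_V\le\Delta$, outside a set of relative volume at most $2^{-m}$, satisfies
\begin{equation}
\label{eqn:lower}
\Loss(v)>m\,\ell\Big(\frac{\Delta}{24\sqrt m}\Big).
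\end{equation}
\end{enumerate}
Consequently, the mechanism is purely differentially private for every query of finite sensitivity, and
\[
\frac{m}{24}\ln\Big(1+\frac{\Delta}{\sqrt m}\Big)\le\varepsilon^*(\Delta)\le\min\Big\{C_\alpha\sqrt m\,\Delta,\ D_\alpha m\ln\Big(1+\frac{\Delta}{\sqrt m}\Big)\Big\}.
\]
For $\alpha\in[1,2)$, the constants satisfy $C_\alpha\le6\sqrt{\Lambda_\alpha}$ and $D_\alpha\le20\Lambda_\alpha$.
\end{theorem}
\begin{proof}
We may assume $V=I$. Let $|v|\le\Delta$. Apply the Cauchy--Schwarz inequality to the positive definite form $\E_x[\Sigma^{-1}]$. By (\ref{eqn:score}) and Lemma \ref{lem:precision}, for every $x$,
\begin{equation}
\label{eqn:lip}
|v^T\nabla\ln p(x)|\le\sqrt{h_\alpha|v|^2}\,\sqrt{\kappa_\alpha m}\le L:=C_\alpha\sqrt m\,\Delta.
\end{equation}
This already gives $\Loss(v)\le L$.

To improve the bound for large shifts, we shrink, translate, and expand again. This is analogous to the way Li and Yau integrate a gradient estimate along a path in space and time \cite{liyau86}. By (\ref{eqn:score}) and (\ref{eqn:radial}), we have $0\le-x^T\nabla\ln p(x)\le\kappa_\alpha m$. Integrating along a ray gives
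\begin{equation}
\label{eqn:dilate}
p(x)\le p(x/\lambda)\le\lambda^{\kappa_\alpha m}p(x),\qquad\lambda\ge1.
\end{equation}
Combining (\ref{eqn:lip}) and (\ref{eqn:dilate}),
\[
p(x)\le p\Big(\frac x\lambda\Big)\le e^{L/\lambda}\,p\Big(\frac{x+v}\lambda\Big)\le e^{L/\lambda}\lambda^{\kappa_\alpha m}\,p(x+v).
\]
The same holds with $x$ and $x+v$ exchanged. Thus $\Loss(v)\le L/\lambda+\kappa_\alpha m\ln\lambda$. The choice $\lambda=\max\{1,L/(\kappa_\alpha m)\}$ proves (i).

Part (ii) is Lemma \ref{lem:volume} with $\sigma=1$, whose hypothesis holds by Lemma \ref{lem:peak}.

Since $\ell$ is increasing and concave with $\ell(0)=0$, we have
\[
\min\{1,c\}\,\ell(y)\le\ell(cy)\le\max\{1,c\}\,\ell(y),\qquad c>0.
\]
Together with (\ref{eqn:ell}), this turns (i) and (ii) into the bounds on $\varepsilon^*$. The last statement is part of Lemma \ref{lem:const}.
\end{proof}

For the mechanism of \cite{zawacki23}, the theorem gives the order of the budget of each individual query.

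\begin{corollary}
\label{cor:iid}
(Independent Coordinates) Let $\alpha\in(0,2)$, and let $Y$ have independent SaS coordinates of scale $\gamma$. For every $v$,
\[
\frac1{24}\sum_{i=1}^m\ln\Big(1+\frac{|v_i|}\gamma\Big)\le\Loss(v)\le D_\alpha\sum_{i=1}^m\ln\Big(1+\frac{|v_i|}\gamma\Big).
\]
For a query of $\ell_1$-sensitivity $\Delta_1$, the scale $\gamma=C_\alpha\Delta_1/\varepsilon$ gives $\varepsilon$-DP.
\end{corollary}
\begin{proof}
Let $q$ be the density of one coordinate and $\Loss_1$ its privacy loss. Since $q$ is even, $\Loss_1(t)=\sup_x\ln(q(x)/q(x+t))$ for either sign of $t$. Hence $\Loss(v)=\sum_i\Loss_1(|v_i|)$. Since $q$ also decreases on $[0,\infty)$, for $t\ge0$ the supremum may be taken over $x\ge0$. So $\Loss_1$ is nondecreasing on $[0,\infty)$, and $\Loss_1(t)=\varepsilon^*(t/\gamma)$. Now apply Theorem \ref{thm:main} with $m=1$.
\end{proof}

\begin{remark}
Post-processing the independent case does not give Theorem \ref{thm:main}. Take unit vectors with $\sum_{j=1}^n\theta_j\theta_j^T=(n/m)I$. Let client $j$ add $(m/n)^{1/\alpha}Z_j\theta_j$, where the $Z_j$ are independent SaS variables of unit scale. Any shift of $(Z_j)$ that moves the total by $v$ has $\ell_1$-norm at least $(n/m)^{1/\alpha}|v|$. The bound obtained from Corollary \ref{cor:iid} therefore diverges as $n\to\infty$. However, $V=I$, so Theorem \ref{thm:main} gives $C_\alpha\sqrt m\,|v|$ for any number of clients.
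\end{remark}

Gaussian noise is not purely private, so $C_\alpha$ must diverge as $\alpha\to2$. We show that it does so at the optimal rate, including the leading constant.

\begin{theorem}
\label{thm:sharp}
(Optimal Constant Near the Gaussian) Let $C^*_{\alpha,m}$ be the least $C$ such that $\Loss(v)\le C\sqrt m\,\|v\|_V$ for all nondegenerate SaS vectors in $\R^m$ and all $v$. As $\alpha\to2$, uniformly in $m$,
\[
C^*_{\alpha,m}=(1+o(1))\,C_\alpha=(1+o(1))\sqrt{\ln\frac1{2-\alpha}}.
\]
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} and Lemma \ref{lem:const} give $C^*_{\alpha,m}\le C_\alpha\le(1+o(1))\sqrt{\Lambda_\alpha}$. It remains to bound $C^*_{\alpha,m}$ from below.

Let $q_\alpha$ be the scalar SaS density of unit scale, so that $q_2(x)=e^{-x^2/4}/(2\sqrt\pi)$. Put $\eta=2-\alpha$. The integral $\int_0^\infty t^\alpha|\ln t|e^{-t^\alpha}dt$ is bounded for $\alpha\in[1,2]$. Differentiating (\ref{eqn:density}) in $\alpha$ therefore gives $\sup_x|q_\alpha(x)-q_2(x)|\le K\eta$ with an absolute constant $K$. At $x_0=2\sqrt{\ln(1/\eta)}$,
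\[
q_\alpha(x_0)\le(1+K)\eta,\qquad q_\alpha(x_0-1)\ge\Big(\frac{e^{x_0/2-1/4}}{2\sqrt\pi}-K\Big)\eta.
\]
Take independent coordinates of unit scale and $v=(1,\dots,1)^T$. Then $\sqrt m\,\|v\|_V=m$, and for small $\eta$,
\[
C^*_{\alpha,m}\ge\frac{\Loss(v)}m\ge\ln\frac{q_\alpha(x_0-1)}{q_\alpha(x_0)}\ge\sqrt{\ln(1/\eta)}-O(1).\qedhere
\]
\end{proof}

\section{Expected Error of the Multivariate SaS Mechanism}
\label{sec:error}
Because our bounds are uniform in the spectral measure, we can optimize over it. Let $\alpha\in(1,2)$. A scalar SaS variable of scale $\gamma$ has mean absolute value $d_\alpha\gamma$, where $d_\alpha=\frac2\pi\Gamma(1-\frac1\alpha)$; see \cite[Thm. 2]{zawacki23}. For vectors we measure the error by $\E|Y|$.

\begin{theorem}
\label{thm:error}
(Least Distortion of SaS Noise) Let $\alpha\in(1,2)$ and $0<\varepsilon\le m$. Let $E^*$ be the infimum of $\E|Y|$ over all SaS vectors that give $\varepsilon$-DP for every query of Euclidean sensitivity at most $\Delta$. Then
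\[
\frac{d_\alpha}{24}\cdot\frac{m^{\frac12+\frac1\alpha}\Delta}{\varepsilon}\le E^*\le\sqrt{\frac\pi2}\,C_\alpha d_\alpha\cdot\frac{m^{\frac12+\frac1\alpha}\Delta}{\varepsilon}.
\]
\end{theorem}
\begin{proof}
Let $U$ be uniform on $\Sph$, and put $\omega_r=(\E|U_1|^r)^{1/r}$. A standard Gaussian vector $N$ satisfies $\sqrt{2/\pi}=\E|N_1|=\omega_1\E|N|\le\omega_1\sqrt m$. Since $\omega_1\le\omega_\alpha\le\omega_2=m^{-1/2}$, we get $1\le\omega_\alpha/\omega_1\le\sqrt{\pi/2}$.

The projection $\theta^TY$ has scale $\psi(\theta)^{1/\alpha}$. Averaging over directions gives
\begin{equation}
\label{eqn:error}
\E|Y|=\frac{d_\alpha}{\omega_1}\,\E\big[\psi(U)^{1/\alpha}\big].
\end{equation}
Let $Y_\sigma$ have the uniform spectral measure of mass $m\sigma^\alpha$. Its scale matrix is $\sigma^2I$, and its exponent is $m(\sigma\omega_\alpha|\xi|)^\alpha$. By (\ref{eqn:error}),
\begin{equation}
\label{eqn:isoerror}
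d_\alpha m^{1/\alpha}\sigma\le\E|Y_\sigma|\le\sqrt{\pi/2}\,d_\alpha m^{1/\alpha}\sigma.
\end{equation}
By Theorem \ref{thm:main}, the choice $\sigma=C_\alpha\sqrt m\,\Delta/\varepsilon$ gives $\varepsilon$-DP. This proves the upper bound.

Now let $Y$ be any admissible vector. It is necessarily nondegenerate. Choose $\sigma$ so that $\E|Y_\sigma|=\E|Y|$. In polar coordinates, (\ref{eqn:density}) gives $p(0)=c\,\E[\psi(U)^{-m/\alpha}]$, where $c$ depends only on $m$ and $\alpha$. By Jensen's inequality,
\[
p(0)\ge c\,\big(\E[\psi(U)^{1/\alpha}]\big)^{-m}.
\]
By (\ref{eqn:error}), the right side is the density of $Y_\sigma$ at the origin. This is at least $(2\pi e\sigma^2)^{-m/2}$ by Lemma \ref{lem:peak}. Lemma \ref{lem:volume} then gives
\[
\varepsilon>m\,\ell\Big(\frac{\Delta}{24\sigma\sqrt m}\Big).
\]
As $\varepsilon\le m$, the argument of $\ell$ is less than $1$, so $\sigma>\sqrt m\,\Delta/(24\varepsilon)$. The lower bound follows from (\ref{eqn:isoerror}).
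\end{proof}

For comparison, noise with density proportional to $e^{-\varepsilon|x|/\Delta}$ is $\varepsilon$-DP with error $m\Delta/\varepsilon$ \cite{hardt10}. For fixed $\alpha\in(1,2)$, the best SaS noise thus has an error that is larger by a factor of order $m^{1/\alpha-1/2}$.

\section{CONCLUSION}
\label{sec:conclusion}
The scale matrix calibrates every nondegenerate symmetric stable mechanism. Once sensitivity is measured with it, all such mechanisms with the same $\alpha$ and $m$ have the same worst-case budget, up to factors that depend only on $\alpha$. Clients may therefore add differently oriented stable noises and certify the total by solving one matrix equation.

Two questions remain open. We have identified the best constant $C^*_{\alpha,m}$ only in the limit $\alpha\to2$, and we do not know whether independent coordinates are extremal for each fixed $\alpha$. Also, the exceptional shifts in Theorem \ref{thm:main}(ii) do occur, as the coordinate directions in Corollary \ref{cor:iid} show for large $m$. For a general spectral measure, we have only an upper bound on their loss.

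\end{document}
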